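\documentclass[final]{siamltex}
\usepackage{amsfonts,amsmath,amssymb,mathrsfs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\Psf}{\mathsf{P}}
\newcommand{\usf}{\mathsf{u}}
\newcommand{\zsf}{\mathsf{z}}
\newcommand{\asf}{\mathsf{a}}
\newcommand{\bsf}{\mathsf{b}}
\newcommand{\ousf}{\bar{\mathsf{u}}}
\newcommand{\ozsf}{\bar{\mathsf{z}}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|_h}
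\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sinc}{sinc}
\numberwithin{equation}{section}

\title{An order barrier for a space-time fractional optimal control problem: rougher targets can give faster convergence in space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast finite elements can approximate the optimal state of a box constrained control problem with a Caputo derivative of order $\gamma\in(0,1]$ and a spectral fractional Laplacian of order $s\in(0,1)$. We work on the unit cube, with zero forcing and initial datum and constant bounds $\asf<0<\bsf$. The target is regular in space and $C^\theta$ in time, with $\gamma+\theta\neq1$. For almost every such target that activates the constraints, in the sense of prevalence, no time independent shape regular meshes and no fixed polynomial degree give an $L^2$-order above $3/2+\max\{2s,\gamma/\min\{1,\gamma+\theta\}\}$. On uniform meshes and for almost every target, the scheme of Antil, Ot\'arola and Salgado attains the smaller of this number and two, up to an arbitrarily small loss. The possible exception is the range $2s<\gamma\le1/2$, $\gamma+\theta>1$, where we prove attainment on an open set of targets when the regularization parameter is large. In every range, the scheme is second order in space for almost every target if and only if $s>1/4$, $\gamma>1/2$ or $\theta<\gamma$.
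\end{abstract}

\section{Introduction}
\label{sec:intro}
The purpose of this work is to find the highest order at which finite elements can approximate the optimal state of a control problem that is fractional in both space and time. Let $\Omega=(0,1)^n$ with $n\ge1$, let $Q=\Omega\times(0,T)$, and let $\calL=-\Delta$ with homogeneous Dirichlet conditions. Fix $s\in(0,1)$, $\gamma\in(0,1]$, $\mu>0$ and constants $\asf<0<\bsf$. For a \emph{target} $\usf_d$, the problem is to minimize
\begin{equation}
\label{J}
 J(\usf,\zsf)=\frac12\|\usf-\usf_d\|_{L^2(Q)}^2+\frac\mu2\|\zsf\|_{L^2(Q)}^2
\end{equation}
among all pairs that satisfy the \emph{state equation}
\begin{equation}
\label{state}
 \partial_t^\gamma\usf+\calL^s\usf=\zsf\ \text{ in }Q,\qquad \usf(0)=0\ \text{ in }\Omega,
\end{equation}
and the \emph{control constraints}
\begin{equation}
\label{cc}
 \asf\le\zsf\le\bsf\quad\text{a.e. in }Q.
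\end{equation}
Here $\partial_t^\gamma$ is the Caputo derivative and $\calL^s$ is the spectral power of $\calL$. We write $(\ousf,\ozsf)$ for the optimal pair. A target is called \emph{active} if the minimizer of \eqref{J}--\eqref{state} violates \eqref{cc}.

Antil, Ot\'arola and Salgado \cite{AOS} study this problem for more general domains, operators and data. Their scheme is based on the Caffarelli--Silvestre extension \cite{CS,NOS}. It uses piecewise constant controls, a time step $\tau$, and first degree elements with $N$ degrees of freedom on a cylinder over $\Omega$. The mesh size in $\Omega$ is $h\approx N^{-1/(n+1)}$. For $\gamma=1$ they bound the errors in the control and the state by $\tau+|\log N|^{2s}N^{-1/(n+1)}$, and their $L^2(Q)$-estimate for the state equation has order $1+s$ in $h$. For $\gamma<1$ they obtain convergence without a rate. In their experiments with $\gamma=1$, however, the optimal state converges with order two in $h$, even for $s=0.2$. They leave this rate for future work \cite[\S7.2]{AOS}.

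Second order in space is known for $s=1$ when the control is not discretized in space \cite{JLZ,ZG}. For small $s$ there is an obstacle. The optimal control has a kink along the boundary of the active set, so that in general it does not belong to $H^{3/2}$, and $\calL^{-s}$ adds only $2s$ derivatives. For the stationary problem, Dohr, Kahle, Rogovs and Swierczynski \cite{DKRS} accordingly obtain the order $\min\{2,3/2+2s-\epsilon\}$ with a variational discretization. This is less than two for $s=0.2$. Piecewise linear controls are treated in \cite{Ot} under an assumption on the active set, of the kind used for superconvergence in \cite{MR}. The parabolic problem for the integral fractional Laplacian is analyzed in \cite{GO}. Better discretizations of the extended variable \cite{BMNOSS} lower the cost, but do not change the finite element space on $\Omega$. We know of no published lower bound for \eqref{J}--\eqref{cc} that reflects the kink, and of no estimate that passes $3/2+2s$.

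We show that, for typical data, the order in \emph{space} depends on the regularity of the target in \emph{time}, and that it can only get worse as this regularity increases. We take targets in
\begin{equation}
\label{D}
 \D_\theta=C^\theta([0,T];\Hb^{2n+2}(\Omega)),\qquad \theta\in(0,\infty],\qquad\gamma+\theta\ne1,
\end{equation}
where $\Hb^r(\Omega)$ is the domain of $\calL^{r/2}$. Any larger spatial index would do as well. Set
\begin{equation}
\label{sigma}
 H=\min\{1,\gamma+\theta\},\qquad \sigma=\max\{2s,\gamma/H\}.
\end{equation}
Our main result, Theorem~\ref{th:main}, says that the following holds for almost every target in $\D_\theta$, in the sense of prevalence. The constants depend on the target.
\begin{enumerate}
\item If the target is active, every method that uses a time independent shape regular mesh $\T$ and a fixed polynomial degree has an $L^2(Q)$-error in the state of at least $c(\#\T)^{-(3/2+\sigma)/n}$. The mesh may be graded and adapted to the solution.
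\item On uniform meshes, the scheme of \cite{AOS} has spatial order $r$ for every $r\le2$ with $r<3/2+\sigma$, except possibly when
\begin{equation}
\label{gap}
 2s<\gamma\le1/2\quad\text{and}\quad\gamma+\theta>1.
\end{equation}
\item If the target is active, the scheme is second order in space if and only if
\[
 s>1/4,\qquad\text{or}\qquad\gamma>1/2,\qquad\text{or}\qquad\theta<\gamma .
\]
This includes the range \eqref{gap}.
\end{enumerate}
No assumption is made on the shape of the active set. In the range \eqref{gap} we prove that the barrier is attained on an open set of targets when $\mu$ is large, up to a logarithm if $\gamma=1/2$. We do not know whether it is attained there for almost every target.

To give an example, let $s=0.1$ and $\gamma=0.3$. The typical order for active targets is $2$ if $\theta<0.3$, it is $1.875$ if $\theta=0.5$, and it is at most $1.8$ if $\theta=\infty$. For $\gamma=1$ we obtain, for every $s$ and almost every target, the rate $\tau+|\log N|^{2s}N^{-2/(n+1)}$. Up to the logarithm, this is the rate observed in \cite{AOS}. The forcing in that experiment is chosen to cancel the control, and our result shows that the rate typically survives when the kink is present. It does not always survive; see Proposition~\ref{pr:exceptional}.

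The mechanism is as follows. The second derivatives of the control contain a measure carried by the boundary of the active set (cf.\ \cite{Sav}), and the state equation averages this measure in time. A boundary that moves like an $H$-H\"older path needs a time of order $\rho^{1/H}$ to cross a layer of width $\rho$. The averaging can therefore gain a factor $\rho^{\gamma/H}$, and no more.

That irregular paths regularize is a known principle. It underlies the theory of occupation densities \cite{GH} and regularization by noise \cite{CG}, and Galeati and Gubinelli \cite{GG} have expressed it in terms of prevalence. We borrow this point of view, together with the second moment method as used in \cite{GH,Kau}. In our problem the path is not given. It is the free boundary of a nonlinear and nonlocal optimality system, and we must show that it inherits the irregularity of the target.

The paper is organized as follows. Section~\ref{sec:prelim} collects notation and properties of the state equation. Section~\ref{sec:control} treats the regularity of the optimal control and its dependence on the target. In section~\ref{sec:typical} we describe the free boundary for almost every target. The lower bounds are proved in section~\ref{sec:lower}. Sections~\ref{sec:approx_state} and~\ref{sec:approx_control} analyze the scheme and contain the main theorem. Section~\ref{sec:examples} gives two examples.

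\section{Notation and preliminaries}
\label{sec:prelim}

\subsection{Notation}
The norm and inner product of $L^2(Q)$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and $\|\cdot\|_\infty$ is the supremum norm. The gradient $\nabla$ acts in space, $|A|$ is the Lebesgue measure of $A$, and $B_R$ is the ball of radius $R$ about the origin. We write $x=(x_1,\hat x)$; the variable $\hat x$ is absent if $n=1$. The constants hidden in $\lesssim$ and $\approx$ may depend on the data, but not on discretization or scale parameters.

The eigenpairs of $\calL$ are $\lambda_k=\pi^2|k|^2$ and $\varphi_k=\prod_i\sin(\pi k_ix_i)$, for $k\in\mathbb N^n$. The first one is denoted by $(\lambda_*,\varphi)$. We identify a function on $\Omega$ with its extension to $\R^n$ that is odd and $2$-periodic in each variable. Under this identification $\calL^s$ becomes $(-\Delta)^s$.

\subsection{Prevalence}
Following \cite{HSY}, a property holds for \emph{almost every} target in $\D_\theta$ if the following is true. There are a Borel set that contains all exceptions, and a random element $W$ of a compact subset of $\D_\theta$, such that for \emph{every} $\usf_d\in\D_\theta$ the target $\usf_d+W$ almost surely avoids that set. In finite dimensions this is the usual notion. A property that holds for almost every target holds on a dense set.

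\subsection{The state equation}
Let $\bS\zsf$ be the solution of \eqref{state}. The Laplace transform in time shows that $\bS$ has symbol
\[
 (p^\gamma+\lambda^s)^{-1}=\int_0^\infty e^{-\omega p^\gamma}e^{-\omega\lambda^s}\diff\omega .
\]
Each factor in the integrand is the Laplace transform of a probability measure on $[0,\infty)$. This gives the subordination formula
\begin{equation}
\label{kernel}
 \bS v(t)=\int_0^tE(t-t')v(t')\diff t',\qquad E(t)=\int_0^\infty\mathcal K(t,\varrho)e^{-\varrho\calL}\diff\varrho,\qquad\mathcal K\ge0 .
\end{equation}
Setting $\lambda=0$ or $p=0$ in the symbol, we find
\begin{equation}
\label{marginals}
 \int_0^\infty\mathcal K(t,\varrho)\diff\varrho=\frac{t^{\gamma-1}}{\Gamma(\gamma)},\qquad
 \int_0^\infty\mathcal K(t,\varrho)\diff t=\frac{\varrho^{s-1}}{\Gamma(s)} .
\end{equation}
In particular, $\bS$ preserves positivity in $\Omega$ and is bounded on $L^2(Q)$ and $L^\infty(Q)$. The adjoint $\bS^*$ is obtained from $\bS$ by the reflection $t\mapsto T-t$, so it has the corresponding properties.

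Let $\Xcal$ be either $\Hb^r(\Omega)$ or the space of continuous functions that vanish on $\partial\Omega$. On these spaces $\calL$, and hence $\calL^s$, is sectorial of angle zero \cite{Haase}. Inverting the Laplace transform along the boundary of a sector gives the standard bound
\begin{equation}
\label{Ebounds}
 \|E(t)\|_{\Xcal\to\Xcal}+t\|E'(t)\|_{\Xcal\to\Xcal}\lesssim t^{\gamma-1}.
\end{equation}

\begin{lemma}[smoothing in time]
\label{le:time}
Let $v:[0,T]\to\Xcal$ be bounded and measurable, $t\in[0,T)$ and $\beta\in[0,1]$. Assume that $\|v(t')-v(t)\|_\Xcal\le C_v|t'-t|^\beta$ for all $t'$. Then, for $0<\ell\le T-t$,
\[
 \|\bS v(t+\ell)-\bS v(t)\|_\Xcal\lesssim\big((t+\ell)^\gamma-t^\gamma\big)\|v(t)\|_\Xcal+C_v\ell^{\min\{1,\beta+\gamma\}},
\]
with an additional factor $1+|\log\ell|$ in the last term if $\beta+\gamma=1$.
\end{lemma}
\begin{proof}
Set $E=0$ for negative times. The difference equals
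\[
 \int_t^{t+\ell}E(t')v(t)\diff t'+\int_0^{t+\ell}\big[E(t+\ell-t')-E(t-t')\big]\big(v(t')-v(t)\big)\diff t' .
\]
We apply \eqref{Ebounds}. In the second integral, the region $|t-t'|\le2\ell$ contributes $O(C_v\ell^{\beta+\gamma})$. Outside this region the integrand is $O(C_v\ell|t-t'|^{\beta+\gamma-2})$.
\end{proof}

\section{The fractional control problem}
\label{sec:control}

\subsection{Optimality conditions and regularity}
Let $\Psf$ be the pointwise projection onto $[\asf,\bsf]$. The necessary and sufficient optimality conditions \cite[\S3]{AOS} are $\ousf=\bS\ozsf$ and $\ozsf=\Psf(q)$, where $q=\mu^{-1}\bS^*(\usf_d-\ousf)$ is a multiple of the adjoint state. Equivalently,
\begin{equation}
\label{opt}
 q=g-\bK\Psf(q),\qquad g=\mu^{-1}\bS^*\usf_d,\qquad\bK=\mu^{-1}\bS^*\bS .
\end{equation}
The target is active if and only if $q$ leaves $[\asf,\bsf]$. For $\delta\ge0$ we define
\[
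 \Sigma_\delta=\big\{(x,t)\in\bar Q:\ \min\{|q(x,t)-\asf|,|q(x,t)-\bsf|\}\le\delta\big\},
\]
and we call $\Sigma_0$ the \emph{free boundary}.

\begin{proposition}[regularity of $q$]
\label{pr:reg}
The following holds uniformly for $\usf_d$ in bounded subsets of $\D_\theta$.
\begin{enumerate}
\item[(a)] The functions $q$ and $\nabla q$ are H\"older continuous in $\bar Q$, and $q$ vanishes for $x\in\partial\Omega$ and for $t=T$.
\item[(b)] $\|q(t)-q(t')\|_\infty\lesssim|t-t'|^H$ for $t,t'$ in compact subsets of $(0,T)$.
\item[(c)] There is a compact set $Q_0=\Omega_0\times[0,T_0]\subset\Omega\times[0,T)$ outside which $|q|<\delta_0:=\frac12\min\{|\asf|,\bsf\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
On odd periodic functions, the norm of $e^{-\varrho\calL}$ from $C^\beta$ to $C^{\beta+s}$ is $O(\varrho^{-s/2}e^{-\varrho})$. By \eqref{marginals}, $\bS$ and $\bS^*$ map $L^\infty(0,T;C^\beta)$ into $L^\infty(0,T;C^{\beta+s})$. The map $\Psf$ preserves zero boundary values and H\"older continuity of order $\beta<1$. Starting from the boundedness of $\ozsf$, finitely many applications of \eqref{opt} give $q\in L^\infty(0,T;C^{1+s/2})$. Lemma~\ref{le:time} with $\beta=0$ shows that $q$ is H\"older continuous in time. Interpolation then yields (a), and (c) follows.

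Since $\gamma+\theta\ne1$, Lemma~\ref{le:time} shows that $g$ satisfies (b). If $q$ is locally $\beta$-H\"older in time, so is $\Psf(q)$. By the same lemma, $\bK\Psf(q)$ is then locally H\"older with exponent $\min\{1,\beta+\gamma/2\}$. We reach (b) after finitely many steps.
\end{proof}

\subsection{Dependence on the target}
A perturbation of $g$ that lasts a short time passes to $q$ almost unchanged, whatever the active set may be.

\begin{lemma}[response to short perturbations]
\label{le:response}
Let $q$ and $\tilde q$ solve \eqref{opt} for two targets in $\D_\theta$, and set $\phi=g-\tilde g$ and $w=q-\tilde q$. Then $\|w\|_\infty\lesssim\|\phi\|_\infty$. For every $\epsilon>0$ there is $\ell>0$ such that
\begin{equation}
\label{resp0}
 \|w-\phi\|_\infty\le\epsilon\|\phi\|_\infty
\end{equation}
whenever $\phi$ vanishes outside a set of times of measure $\ell$. If $\gamma>1/2$ and $T_0<T$, then
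\begin{equation}
\label{resp1}
 \|(w-\phi)(t)-(w-\phi)(t')\|_\infty\le C_1|t-t'|\,\|\phi\|_\infty,\qquad t,t'\in[0,T_0].
\end{equation}
None of the constants depends on the two targets.
\end{lemma}
\begin{proof}
Let $v=\Psf(q)-\Psf(\tilde q)$, so that $w-\phi=-\bK v$ and $|v|\le|w|$. Since $\bK$ is positive semidefinite, $\|v\|^2\le(v,w)\le(v,\phi)$, and so $\|v\|\le\|\phi\|$. In \eqref{kernel} we separate the part of the kernel where one of the two arguments is less than $\delta\le 1$. From \eqref{marginals} and $\|e^{-\varrho\calL}\|_{L^2\to L^\infty}\lesssim\varrho^{-n/4}$ we get
\[
 \|w-\phi\|_\infty\lesssim\|\bS v\|_\infty\lesssim(\delta^\gamma+\delta^s)\|w\|_\infty+\delta^{\gamma-1-n/4}\|\phi\| .
\]
A small $\delta$ gives $\|w\|_\infty\lesssim\|\phi\|_\infty$. For \eqref{resp0}, use $\|\phi\|\le\ell^{1/2}\|\phi\|_\infty$ and choose first $\delta$ and then $\ell$.

Let $\gamma>1/2$. Lemma~\ref{le:time} with $\beta=0$ shows that $\bS v$ is $\frac12$-H\"older on $[0,T]$, with norm $O(\|v\|_\infty)$. The same lemma for $\bS^*$, with $\beta=1/2$, gives \eqref{resp1}.
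\end{proof}

In particular, $q$ depends continuously on the target. The exceptional sets below are defined by the divergence of integrals or lower limits of Borel functions of $q$, so they are Borel sets.

\section{The free boundary for almost every target}
\label{sec:typical}

\subsection{A random perturbation}
Choose $\eta\in C_0^\infty(-5,5)$ such that $0\le\eta\le1$, $\eta=1$ on $[-1,1]$ and $\eta'=-1/4$ on $[2,4]$. For integers $j\ge1$ and $-5\le k\le2^jT-5$, let $\eta_{jk}(t)=\eta(2^jt-k)$, and let $\omega_{jk}$ be independent and uniformly distributed in $[-1,1]$. Set $c_j=j^{-2}2^{-j(\gamma+\theta)}$, or $c_j=2^{-j^2}$ if $\theta=\infty$. We define
\[
 G_j=c_j\sum_k\omega_{jk}\eta_{jk},\qquad
 W(x,t)=\mu\varphi(x)\sum_j\big(\partial_{T-t}^\gamma G_j+\lambda_*^sG_j\big)(t),
\]
where $\partial^\gamma_{T-t}$ is the right-sided Caputo derivative.

Each $G_j$ vanishes for $t\ge T$. On such functions $\partial_{T-t}^\gamma$ commutes with $\partial_t$ and satisfies $\|\partial_{T-t}^\gamma G\|_\infty\lesssim\|G\|_\infty^{1-\gamma}\|G'\|_\infty^\gamma$. The $j$th term of $W$ is therefore $O(c_j2^{j(\gamma+\beta)})$ in $C^\beta$, for every $\beta\ge0$. Hence the series converges in $\D_\theta$ uniformly in $\omega$, and $W$ has compact range. Adding $W$ to the target adds $\varphi\sum_jG_j$ to $g$.

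\begin{lemma}[hitting probabilities]
\label{le:hit}
Fix $\usf_d\in\D_\theta$, and let $\Sigma_\delta$ correspond to the target $\usf_d+W$. For all $x\in\Omega$, $\delta>0$ and $t\ne t'$,
\begin{equation}
\label{hit}
 \mathbb P\big[(x,t)\in\Sigma_\delta\big]\lesssim\delta,\qquad
 \mathbb P\big[(x,t),(x,t')\in\Sigma_\delta\big]\le C(|t-t'|)\,\delta^2,
\end{equation}
with $C(d)<\infty$. Moreover, $C(d)\lesssim d^{-H'}$ for every finite $H'>\gamma+\theta$. If $\gamma>1/2$, this also holds with $H'=1$.
\end{lemma}
\begin{proof}
The set $Q_0$ of Proposition~\ref{pr:reg} can be chosen independent of $\omega$. We may assume that $\delta\le\delta_0$ and that the points lie in $Q_0$. Let $\varphi_0=\min_{\Omega_0}\varphi>0$, and take $\ell$ from Lemma~\ref{le:response} with $\epsilon=\varphi_0/6$. Let $k_j(t)$ be an integer nearest to $2^jt$. Fix $j_0$ so large that $20\cdot2^{-j_0}\le\ell$ and $2^{j_0}(T-T_0)\ge6$. If $\gamma>1/2$ we also require $\varphi_02^{j_0}\ge24C_1$. Set $\eta_0=\eta_{j_0,k_{j_0}(t)}$, so that $\eta_0(t)=1$, and set $d=|t-t'|$.

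\noindent\framebox{1} Let $\eta_1$ be another of the functions $\eta_{jk}$ with $j\ge j_0$, and freeze all coefficients except those of $\eta_0$ and $\eta_1$. Two choices of these give, in Lemma~\ref{le:response}, a difference $\phi=(A\eta_0+B\eta_1)\varphi$. We split each event in \eqref{hit} according to which bound is approached at each point. If both choices lie in the same part, then $|w|\le2\delta$ at the points concerned. At the corresponding times, \eqref{resp0} gives
\begin{equation}
\label{AB}
 |A\eta_0+B\eta_1|\le2\delta/\varphi_0+(|A|+|B|)/6 .
\end{equation}
With $B=0$ we get $|A|\lesssim\delta$. So the coefficient of $\eta_0$ is confined to a set of diameter $O(\delta)$ once all the others are fixed. This proves the first estimate.

\noindent\framebox{2} Let $j>j_0$ be minimal with $2^jd\ge6$, and take $\eta_1=\eta_{j,k_j(t')}$. Then $\eta_1(t)=0$ and $\eta_1(t')=1$. Using \eqref{AB} at $t$ and $t'$, we see that $|A|+|B|$ is at most three times its right hand side. Hence $|A|+|B|\lesssim\delta$, and the probability is $O(\delta^2/c_j)$. Finally, $c_j^{-1}\lesssim d^{-H'}$ for $H'>\gamma+\theta$.

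\noindent\framebox{3} Let $\gamma>1/2$. By Step 2 we may assume that $d\le2^{-j_0-1}$. Take $\eta_1=\eta_{j_0,k_{j_0}(t)-3}$. Between $t$ and $t'$ we have $\eta_0=1$ and $\eta_1'=-2^{j_0}/4$. Thus \eqref{resp1} yields
\[
 \tfrac14\varphi_02^{j_0}d\,|B|\le4\delta+C_1d\,(|A|+|B|).
\]
By \eqref{AB}, $|A|\le2|B|+3\delta/\varphi_0$. The choice of $j_0$ now gives $|B|\lesssim\delta/d$. For each value of the coefficient of $\eta_1$, that of $\eta_0$ lies in a set of diameter $O(\delta)$. Fubini's theorem gives the bound $O(\delta^2/d)$.
\end{proof}

\subsection{Sweeping}
A graded mesh can resolve a free boundary that stands still. The next notion rules this out.

\begin{definition}[sweeping]
A \emph{patch} is a graph $x_1=F(\hat x,t)$ contained in $\Sigma_0\cap Q$, along which $\partial_1q\ne0$, where $F$ is continuous on a closed box $\mathcal B$. The coordinates may be relabeled. Its \emph{occupation measure} on $\Omega$ is
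\[
 \nu(A)=\big|\{(\hat x,t)\in\mathcal B:\ (F(\hat x,t),\hat x)\in A\}\big| .
\]
The free boundary \emph{sweeps} if, for some patch, $\nu$ is not singular with respect to Lebesgue measure.
\end{definition}

\begin{lemma}[a criterion for $H=1$]
\label{le:criterion}
If $H=1$ and, on some patch, $F(\hat x,\cdot)$ is not constant for some $\hat x$, then the free boundary sweeps.
\end{lemma}
\begin{proof}
The projection $A_0$ of the patch to $\Omega$ has interior points. Since $q$ is Lipschitz near the patch and $\partial_1q\ne0$, the function $F$ is Lipschitz. The maps $F(\hat x,\cdot)$ thus increase length by at most a constant factor, so $\nu(A)\gtrsim|A\cap A_0|$.
\end{proof}

\begin{proposition}[sweeping is typical]
\label{pr:sweep}
For almost every target in $\D_\theta$, either the target is not active or the free boundary sweeps.
\end{proposition}
\begin{proof}
Consider $\usf_d+W$ and let $\delta\to0$ along a fixed sequence. Steps 1 and 2 follow the idea of Bulinskaya's lemma \cite{Bul}.

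\noindent\framebox{1} By \eqref{hit} and Fatou's lemma, almost surely
\[
 \liminf\delta^{-1}\big|\{x_1:(x_1,\hat x,t)\in\Sigma_\delta\}\big|<\infty\quad\text{for all rational }\hat x,t .
\]
A point of $\Sigma_0$ with $\partial_1q=0$ on such a line would make the limit infinite. If the target is active, then $q$ leaves $[\asf,\bsf]$ on one of these lines in $Q$. As $q$ vanishes at its ends, the line meets $\Sigma_0$. The implicit function theorem gives a patch.

\noindent\framebox{2} Let $H=1$. In the same way, almost surely
\[
 \liminf\delta^{-2}\big|\{x_1:(x_1,\hat x,t),(x_1,\hat x,t')\in\Sigma_\delta\}\big|<\infty
\]
for all rational $\hat x$ and $t\ne t'$. If $F(\hat x,t)=F(\hat x,t')$, this set would have measure at least $c\delta$. Hence Lemma~\ref{le:criterion} applies.

\noindent\framebox{3} Let $H<1$, and set $m_\delta(x)=\delta^{-1}|\{t:(x,t)\in\Sigma_\delta\}|$. With $H<H'<1$, Lemma~\ref{le:hit} gives
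\[
 \mathbb E\|m_\delta\|_{L^2(\Omega)}^2\lesssim\int_0^T\!\!\int_0^T|t-t'|^{-H'}\diff t\diff t'<\infty .
\]
So $\liminf\|m_\delta\|_{L^2(\Omega)}<\infty$ almost surely. The set $\Sigma_\delta$ contains the layer $|x_1-F|\le c\delta$ over $\mathcal B$. For continuous $\psi\ge0$ we therefore have $\int\psi\diff\nu\lesssim\liminf\int\psi\,m_\delta\lesssim\|\psi\|_{L^2(\Omega)}$. Thus $\nu$ has a density in $L^2(\Omega)$.
\end{proof}

\section{Lower bounds}
\label{sec:lower}
The results of this section are deterministic and do not refer to a particular scheme. A \emph{shape regular mesh} is a finite partition $\T$ of $\Omega$ into convex cells $K$ whose diameters satisfy $h_K^n\le C_{\mathrm{sh}}|K|$. We denote by $\mathbb P_p(\T)$ the space of piecewise polynomials of total degree at most $p$, with no continuity required.

\begin{theorem}[order barrier]
\label{th:barrier}
Let $\usf_d\in\D_\theta$, and assume that the free boundary sweeps. For every $p$ and $C_{\mathrm{sh}}$ there is $c>0$ such that, for every shape regular mesh,
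\begin{equation}
\label{barrier}
 \|\ousf-V\|\ge c\,(\#\T)^{-(3/2+\sigma)/n}\qquad\forall V\in L^2(0,T;\mathbb P_p(\T)).
\end{equation}
Moreover, if $\sigma\le1/2$, then $\Delta\ousf\notin L^2(Q)$.
\end{theorem}
\begin{proof}
For $\psi\in L^1(\R^n)$ and small $\rho>0$, we write
\[
 T_\psi v(x,t)=\int_{\R^n}v(x+\rho x',t)\psi(x')\diff x' .
\]
We detect the kink of $\ozsf$ with such an operator, and transfer it to $\ousf$ through the state equation.

\noindent\framebox{1} \emph{The kink.} Repeated bisection of a patch gives a point of $\Sigma_0\cap Q$ at which $e:=\nabla q\ne0$, and every neighborhood of which contains a patch with nonsingular $\nu$. Say that $q=\bsf$ at this point; the other case is symmetric. Take $j\ge2$ with $2j>p$. The distribution $\Delta^j\min\{e\cdot x,0\}$ does not vanish in $B_1$. So there is $\phi\in C_0^\infty(B_1)$ such that
\[
 \psi=\Delta^j\phi\qquad\text{satisfies}\qquad\int\min\{e\cdot x',0\}\psi(x')\diff x'=1 .
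\]
Near the point, $\ozsf=\bsf+\min\{q-\bsf,0\}$. Recall that $\nabla q$ is continuous and that $\psi$ has mean zero. Hence there are $\epsilon>0$ and a neighborhood $\mathcal O$ of the point such that, for small $\rho$,
\begin{equation}
\label{kink}
 T_\psi\ozsf\ge\rho/2\quad\text{on }\ \mathcal O\cap\{|q-\bsf|\le2\epsilon\rho\}.
\end{equation}

Fix a patch in $\mathcal O$ with nonsingular $\nu$. Let $\mathcal G_\rho$ be the layer $|x_1-F|\le c_1\rho$ over $\mathcal B$, where $c_1\le1$ is so small that $|q-\bsf|\le\epsilon\rho$ on it. Let $\vartheta\in C_0^\infty(0,1)$ be nonnegative with integral one, and set $\vartheta_\ell=\ell^{-1}\vartheta(\cdot/\ell)$ with $\ell=c_2\rho^{1/H}$. If $c_2$ is small, Proposition~\ref{pr:reg}(b) shows that near the patch $q$ changes by at most $\epsilon\rho$ in time $\ell$. With $*$ denoting convolution in time, we conclude that
\begin{equation}
\label{kink2}
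 \vartheta_\ell*T_\psi\ozsf\ge\rho/2\quad\text{on }\mathcal G_\rho .
\end{equation}

\noindent\framebox{2} \emph{The nonlocal tail.} Split the integral in \eqref{kernel} at $\varrho=\rho^2$, which gives $\ousf=u_1+u_2$. The control is uniformly Lipschitz in space, so $\|\nabla e^{-\varrho\calL}\ozsf\|_\infty+\varrho\|\nabla^3e^{-\varrho\calL}\ozsf\|_\infty\lesssim1$. By \eqref{marginals},
\[
 \|\nabla u_1\|_\infty\lesssim\rho^{2s},\qquad\|\nabla^3u_2\|_\infty\lesssim\rho^{2s-2}.
\]
The function $(-\Delta)^s\phi$ is smooth, and its derivatives of order $i$ are $O(|x|^{-n-2s-i})$. For $R\ge4$, a cutoff gives $(-\Delta)^s\phi=\phi_1+\phi_2$ with $\phi_1\in C_0^\infty(B_R)$ and $\|\phi_2\|_{W^{2j,1}(\R^n)}\lesssim R^{-2s}$. We integrate by parts once in the term with $u_1$ and three times in the term with $u_2$. This yields
\[
 |T_{\Delta^j\phi_2}\ousf|\lesssim R^{-2s}\rho^{1+2s}.
\]
Fix $R$ so that the left hand side is at most $\rho^{1+2s}/4$, and set $\Psi=\Delta^j\phi_1$.

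\noindent\framebox{3} \emph{The state equation.} From \eqref{state},
\[
 \vartheta_\ell*T_\psi\ozsf=(\partial_t^\gamma\vartheta_\ell)*T_\psi\ousf+\rho^{-2s}\vartheta_\ell*T_{(-\Delta)^s\psi}\ousf .
\]
By \eqref{kink2} and Step 2,
\[
 \rho/4\le|(\partial_t^\gamma\vartheta_\ell)*T_\psi\ousf|+\rho^{-2s}|\vartheta_\ell*T_\Psi\ousf|\quad\text{on }\mathcal G_\rho .
\]
The function $\partial_t^\gamma\vartheta$ is bounded and $O(t^{-1-\gamma})$, so $\|\partial_t^\gamma\vartheta_\ell\|_{L^1(0,\infty)}\lesssim\ell^{-\gamma}$. Also $\ell^{-\gamma}+\rho^{-2s}\lesssim\rho^{-\sigma}$. Let $D\subset\Omega$ be measurable and $D_T=D\times(0,T)$. Young's inequality in time gives
\begin{equation}
\label{key}
 \rho^{1+\sigma}|\mathcal G_\rho\cap D_T|^{1/2}\lesssim\|T_\psi\ousf\|_{L^2(D_T)}+\|T_\Psi\ousf\|_{L^2(D_T)} .
\end{equation}

\noindent\framebox{4} \emph{The mesh.} Let $D^\delta$ be the set of points of $\Omega$ at distance more than $\delta$ from all cell boundaries. By convexity, H\"older's inequality and shape regularity,
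\[
 |\Omega\setminus D^\delta|\lesssim\delta\sum_Kh_K^{n-1}\lesssim\delta\,(\#\T)^{1/n}.
\]
Take $\rho=c_3(\#\T)^{-1/n}$. If $c_3$ is small, then for every mesh $D^{2R\rho}$ carries at least half of the absolutely continuous part of $\nu$. With $D=D^{R\rho}$ we obtain
\[
 |\mathcal G_\rho\cap D_T|\ge2c_1\rho\,\nu(D^{2R\rho})\gtrsim\rho .
\]
Both $\psi$ and $\Psi$ are supported in $B_R$ and annihilate polynomials of degree $p$. Hence $T_\psi V=T_\Psi V=0$ on $D_T$, and the right hand side of \eqref{key} is $O(\|\ousf-V\|)$. This proves \eqref{barrier}.

\noindent\framebox{5} Suppose that $\Delta\ousf\in L^2(Q)$. Let $D\subset\Omega$ be a compact neighborhood of the projection of the patch. We have $T_\psi\ousf=\rho^2T_{\Delta^{j-1}\phi}\Delta\ousf$, and $\Delta^{j-1}\phi$ has mean zero. By the continuity of translations in $L^2$, $\|T_\psi\ousf\|_{L^2(D_T)}=o(\rho^2)$. The same holds for $\Psi$. Then \eqref{key} gives $\rho^{3/2+\sigma}=o(\rho^2)$, that is, $\sigma>1/2$.
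\end{proof}

From now on $h=1/m$ with $m\ge2$ an integer, and $\T_h$ is the partition of $\Omega$ into cubes of side $h$. Let $\U_h\subset H_0^1(\Omega)$ be the space of continuous piecewise multilinear functions. We denote by $d_h$ the distance in $L^2(Q)$ from $\ousf$ to $L^2(0,T;\U_h)$. The next lemma will settle the borderline case $\sigma=1/2$.

\begin{lemma}[saturation]
\label{le:sat}
Let $\ousf\in L^2(0,T;\Hb^{3/2}(\Omega))$ and $C_0=\limsup_{h\to0}h^{-2}d_h<\infty$. Then $\partial_i^2\ousf\in L^2(Q)$ and $\|\partial_i^2\ousf\|\le4\pi^2C_0$ for $i=1,\dots,n$.
\end{lemma}
\begin{proof}
For $\phi\in C_0^\infty(Q)$, set $\psi_m=\partial_i^2[\phi\,(1-\cos2\pi mx_i)]$. The bracket vanishes to second order on the mesh planes $x_i\in h\mathbb Z$. Therefore $\psi_m$ is orthogonal to $L^2(0,T;\U_h)$, and
\[
 |(\ousf,\partial_i^2\phi)-b_m|=|(\ousf,\psi_m)|\le d_h\big(4\pi^2m^2\|\phi\|+O(m)\big),
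\]
where $b_m=\langle\phi\,\partial_i^2\ousf,\cos2\pi mx_i\rangle$. The $b_m$ are Fourier coefficients of a compactly supported distribution of class $H^{-1/2}$ in $x_i$. Thus $\sum m^{-1}b_m^2<\infty$, and $b_m\to0$ along a subsequence. Passing to the limit along it gives $|(\ousf,\partial_i^2\phi)|\le4\pi^2C_0\|\phi\|$.
\end{proof}

\section{Approximation of the state equation}
\label{sec:approx_state}

\subsection{A fully discrete scheme}
We recall the scheme of \cite[\S5]{AOS}. Let $\alpha=1-2s$, $d_s=2^\alpha\Gamma(1-s)/\Gamma(s)$, $\Y\ge1$ and $\zeta>3/(2s)$. Let $\mathbb S_M$ consist of the continuous functions that are piecewise linear on the grid $y_j=(j/M)^\zeta\Y$, $j=0,\dots,M$, and vanish at $\Y$. On a uniform time grid $t_k=k\tau$, set
\[
 \delta^\gamma U^k=\frac{\tau^{-\gamma}}{\Gamma(2-\gamma)}\sum_{j=0}^{k-1}a_j(U^{k-j}-U^{k-j-1}),\qquad a_j=(j+1)^{1-\gamma}-j^{1-\gamma},
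\]
if $\gamma<1$, and $\delta^1U^k=(U^k-U^{k-1})/\tau$. Given $\zsf\in L^2(Q)$, let $\zsf^k$ be its mean over $(t_{k-1},t_k]$. Starting from $V^0=0$, the scheme computes $V^k\in\U_h\otimes\mathbb S_M$ such that
\[
 \int_\Omega\delta^\gamma\tr V^k\,\tr\chi+\frac1{d_s}\int_{\Omega\times(0,\Y)}y^\alpha\nabla_{x,y}V^k\cdot\nabla_{x,y}\chi=\int_\Omega\zsf^k\tr\chi
\]
for all $\chi\in\U_h\otimes\mathbb S_M$. Here $\tr$ is the trace at $y=0$. We let $\tilde\bS\zsf$ be the function equal to $\tr V^k$ on $(t_{k-1},t_k]$.

\subsection{Time and the extended variable}
Let $\calL_h$ be the discrete Dirichlet Laplacian on $\U_h$, and let $\calP_h$ be the $L^2(\Omega)$-projection onto $\U_h$. We define
\[
 \bS_h=(\partial_t^\gamma+\calL_h^s)^{-1}\calP_h,\qquad\calE=\tau^\gamma+\Y^{2s}M^{-2}+e^{-\Y}.
\]
Our subject is the order in $h$, and we make no attempt to optimize the power of $\tau$ for $\gamma<1$; see \cite{JLZ} for that question.

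\begin{lemma}[reduction to $\bS_h$]
\label{le:reduction}
For all $v\in L^2(Q)$ we have $\|(\tilde\bS-\bS_h)v\|\lesssim\calE\|v\|$.
\end{lemma}
\begin{proof}
Expand in the eigenfunctions of $\calL_h$. For an eigenvalue $\lambda\ge\lambda_*$, the scheme becomes $\delta^\gamma U^k+\Lambda U^k=v^k$, where
\[
 \Lambda=\frac1{d_s}\min\Big\{\int_0^\Y y^\alpha(|\psi'|^2+\lambda\psi^2)\diff y:\ \psi\in\mathbb S_M,\ \psi(0)=1\Big\}.
\]
It suffices to estimate these scalar problems uniformly in $\lambda$.

\noindent\framebox{1} \emph{Time.} Let $I$ be the fractional integral of order $\gamma$, and let $I_\tau$ be the discrete solution operator for $\Lambda=0$. We claim that both are accretive on $L^2(0,T)$ and that $\|I-I_\tau\|_{L^2\to L^2}\lesssim\tau^\gamma$. For $\gamma=1$ this is immediate, since $I_\tau v=\int_0^{t_k}v$ on $(t_{k-1},t_k]$.

For $\gamma<1$ and piecewise constant $U$, the fractional integral of order $1-\gamma$ at $t_k$ equals $\tau^{1-\gamma}\Gamma(2-\gamma)^{-1}\sum_{j<k}a_jU^{k-j}$. Thus $\delta^\gamma U^k$ is the mean over $(t_{k-1},t_k]$ of the Riemann--Liouville derivative of $U$. In other words, $I_\tau$ is the Galerkin approximation of $I$ with piecewise constants. The associated form is bounded and coercive on $H^{\gamma/2}(0,T)$ \cite{ER}, and $I$ and its adjoint map $L^2$ into $H^\gamma$. C\'ea's lemma and the Aubin--Nitsche argument prove the claim.

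For $\Lambda\ge0$, the difference of the continuous and discrete solution operators is $(1+\Lambda I_\tau)^{-1}(I-I_\tau)(1+\Lambda I)^{-1}$. By accretivity its norm is $O(\tau^\gamma)$.

\noindent\framebox{2} \emph{The extended variable.} By the resolvent identity, $(\partial_t^\gamma+\Lambda)^{-1}$ and $(\partial_t^\gamma+\lambda^s)^{-1}$ differ in norm by at most $|\lambda^{-s}-\Lambda^{-1}|$. Rescale the grid so that its length is $Y=\sqrt\lambda\,\Y$. Among functions on $(0,\infty)$ with $\psi(0)=1$, the energy $\int y^\alpha(|\psi'|^2+\psi^2)$ has minimum $d_s$. It is attained at a multiple $\psi_s$ of $y^sK_s(y)$, with $K_s$ the modified Bessel function \cite[\S2]{NOS}, and $|\psi_s^{(i)}(y)|\lesssim y^{2s-i}e^{-3y/4}$ for $i=1,2$. By orthogonality,
\[
 0\le\lambda^{-s}-\Lambda^{-1}\lesssim\lambda^{-s}\min\{1,\mathfrak e\},
\]
where $\mathfrak e$ is the energy of $\psi_s-\psi$ for any discrete $\psi$ with $\psi(0)=1$, extended by zero.

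Note that $y_1^{2s}\le Y^{2s}M^{-2}$. If $y_1\ge1$, this already bounds $\min\{1,\mathfrak e\}$. Otherwise let $\psi$ be the interpolant of $\psi_s$ minus $\psi_s(Y)y/Y$. The correction and the region $y>Y$ contribute $O(e^{-Y})$ to $\mathfrak e$, and the first interval contributes $O(y_1^{2s})$. On each remaining interval, $y$ is constant up to a factor $2^\zeta$ and the length is $O(M^{-1}Y^{1/\zeta}y^{1-1/\zeta})$. Since $\zeta>1/s$, these intervals contribute at most a multiple of
\[
 M^{-2}Y^{2/\zeta}\int_0^\infty y^{2s-2/\zeta-1}e^{-y}\diff y\lesssim Y^{2s}M^{-2}.
\]
In both cases $\lambda^{-s}-\Lambda^{-1}\lesssim\Y^{2s}M^{-2}+e^{-\Y}$.
\end{proof}

\subsection{Space discretization}
We need estimates that retain the smoothing in time. Let $s_0=\min\{s,1/2\}$, and define $\calM_h=\min\{\calL,h^{-2}\}$ by spectral calculus. Let $\hat v(\xi)$ be the Fourier transform in time of $v\in L^2(Q)$, extended by zero. For $0<\rho\le1$ we set
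\[
 [v]_\rho^2=\int_\R\frac{\|\hat v(\xi)\|_{L^2(\Omega)}^2}{(|\xi|^\gamma+\rho^{-2s_0})^2}\diff\xi,\qquad
 \tn{v}^2=\int_\R\big\|(|\xi|^\gamma+\calM_h^{s_0})^{-1}\hat v(\xi)\big\|_{L^2(\Omega)}^2\diff\xi .
\]
The definitions of $\calM_h$ and $\tn{\cdot}$ make sense for every $h\in(0,1]$. We write $\xi_\gamma=(i\xi)^\gamma$. As $\operatorname{Re}\xi_\gamma\ge0$, we have $|\xi_\gamma+\Lambda|\approx|\xi|^\gamma+\Lambda$ for $\Lambda\ge0$. In particular,
\begin{equation}
\label{triv}
 \|\bS v\|\lesssim\tn{v}\lesssim\|v\|,\qquad[v]_\rho\lesssim\rho^{2s_0}\|v\| .
\end{equation}

Let $\mathcal J\ge0$ be the Bessel kernel with Fourier transform $(1+\xi^2)^{-\gamma}$. With $\ell=\rho^{2s_0/\gamma}$,
\begin{equation}
\label{bessel}
 [v]_\rho^2\approx\ell^{2\gamma-1}\int_\Omega\int_0^T\!\!\int_0^T\mathcal J\Big(\frac{t-t'}\ell\Big)v(x,t)v(x,t')\diff t\diff t'\diff x .
\end{equation}
Also $\tn{v}\approx[v]_h+\|(\partial_t^\gamma+\calL^{s_0})^{-1}v\|_{L^2(\Omega\times(0,\infty))}$, and the last operator preserves positivity by \eqref{kernel}. Both norms are therefore monotone up to a constant:
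\begin{equation}
\label{monotone}
 |v|\le w\ \text{ in }Q\quad\Longrightarrow\quad[v]_\rho\lesssim[w]_\rho,\qquad\tn{v}\lesssim\tn{w} .
\end{equation}
Let $\Pi_h$ be the $L^2(\Omega)$-projection onto $\mathbb P_0(\T_h)$. The next lemma relies on the uniformity of the mesh.

\begin{lemma}[error in space]
\label{le:space}
For all $v\in L^2(Q)$,
\[
 \|(\bS-\bS_h)v\|+\|(\bS-\bS_h\Pi_h)v\|\lesssim h^2\tn{\calM_hv},\qquad\|\bS_hv\|\lesssim\tn{v}.
\]
\end{lemma}
\begin{proof}
The second estimate follows from the first, \eqref{triv} and $h^2\calM_h\le1$. For the first we fix $\xi$, by Plancherel's theorem, and split $v\in L^2(\Omega)$ into two parts.

\noindent\framebox{1} \emph{Modes with all $k_i<m$.} Let $\vartheta_i=\pi k_ih$, and let $\varphi_{k,h}\in\U_h$ be the nodal interpolant of $\varphi_k$, so that $\|\varphi_k-\varphi_{k,h}\|_{L^2(\Omega)}\lesssim h^2\lambda_k$. Testing with the nodal basis shows that $\varphi_{k,h}$ is an eigenfunction of $\calL_h$ with eigenvalue
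\[
 \sum_i\frac{6(1-\cos\vartheta_i)}{h^2(2+\cos\vartheta_i)}=\lambda_k\big(1+O(h^2\lambda_k)\big),
\]
which is at least $\lambda_k$. With $\sinc\vartheta=\vartheta^{-1}\sin\vartheta$, it also shows that
\[
 \calP_h\varphi_k=\prod_i\frac{3\sinc^2(\vartheta_i/2)}{2+\cos\vartheta_i}\,\varphi_{k,h},\qquad
 \calP_h\Pi_h\varphi_k=\prod_i\frac{3\sinc\vartheta_i}{2+\cos\vartheta_i}\,\varphi_{k,h}.
\]
Both products are $1+O(h^2\lambda_k)$. So both errors for $v=\varphi_k$ are $O(h^2\lambda_k(|\xi|^\gamma+\lambda_k^{s_0})^{-1})$. They lie in the closed span of the $\varphi_l$ with $l_i\equiv\pm k_i$ modulo $2m$, and these spans are orthogonal for distinct $k$. Since $\lambda_k\approx\min\{\lambda_k,h^{-2}\}$ for these modes, the estimate follows.

\noindent\framebox{2} \emph{The remaining modes.} Here $\calM_h=h^{-2}$, and the term with $\bS$ is covered by \eqref{triv}. Let $w$ be $v$ or $\Pi_hv$. Then $\|\calL_h^{-1/2}\calP_hw\|_{L^2(\Omega)}\le\|w\|_{H^{-1}(\Omega)}\lesssim h\|v\|_{L^2(\Omega)}$. The function $\lambda^{1/2}(|\xi|^\gamma+\lambda^{s_0})^{-1}$ is nondecreasing in $\lambda$, and the eigenvalues of $\calL_h$ are $O(h^{-2})$. Hence
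\[
 \|(\xi_\gamma+\calL_h^s)^{-1}\calP_hw\|_{L^2(\Omega)}\lesssim(|\xi|^\gamma+h^{-2s_0})^{-1}\|v\|_{L^2(\Omega)},
\]
as required.
\end{proof}

\section{Approximation of the fractional control problem}
\label{sec:approx_control}
The discrete problem of \cite[\S6.1]{AOS} is to minimize $J(\tilde\bS Z,Z)$ over all $Z$ that satisfy \eqref{cc} and are piecewise constant in space and time. We discretize the target by its means over the time intervals, which changes $J$ only by a constant. The optimal discrete state is denoted by $\bar U$.

\subsection{An estimate in terms of the free boundary}
With $L=\sqrt n\,\|\nabla q\|_\infty$, define
\[
 \calN(h)^2=1+\int_h^1\rho^{-3}\,\big[\mathbf 1_{\Sigma_{L\rho}}\big]_\rho^2\diff\rho .
\]

\begin{theorem}[error estimate for every target]
\label{th:det}
For every $\usf_d\in\D_\theta$,
\[
 \|\calM_h\ousf\|\lesssim\calN(h),\qquad\|\ousf-\bar U\|\lesssim\calE+h^2\calN(h).
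\]
\end{theorem}
\begin{proof}
Let $\rho_0>0$ be so small that $|q|<\delta_0$ within distance $\sqrt n\rho_0$ of $\partial\Omega$. We may assume that $h\le\rho_0$. Write $\Psf(q)=q-(q-\bsf)_+ +(\asf-q)_+$, and let $\Phi$ stand for either of the convex functions $(\cdot-\bsf)_+$ and $(\asf-\cdot)_+$. For $h\in(0,\rho_0]$ we set
\[
 X(h)=1+\tn{\calM_hq}+\sum_\Phi\tn{\calM_h\Phi(q)} .
\]
By \eqref{triv} and the optimality conditions,
\begin{equation}
\label{X}
 \tn{\calM_h\ozsf}+\|\calM_h\ousf\|+\|\calM_hq\|\lesssim X(h).
\end{equation}

\noindent\framebox{1} \emph{A chain rule.} For $\rho\le\rho_0$, let $\calA_\rho v(x)$ be the mean of $v(x')-v(x)$ over $x'\in x+[-\rho,\rho]^n$. Its symbol is $\prod_i\sinc(\pi k_i\rho)-1$, whose modulus is comparable to $\rho^2\min\{\lambda_k,\rho^{-2}\}$. Thus $\calA_\rho v$ and $\rho^2\calM_\rho v$ have comparable size in all our norms. With $\Phi'$ the right derivative, define
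\[
 \calR_\rho=\calA_\rho\Phi(q)-\Phi'(q)\calA_\rho q\quad\text{in }Q .
\]
Since $\Phi(q)$ vanishes near $\partial\Omega$, the value $\calR_\rho(x)$ is the mean over $x'$ of
\[
 \Phi(q(x'))-\Phi(q(x))-\Phi'(q(x))\big(q(x')-q(x)\big).
\]
This expression lies between $0$ and $|q(x')-q(x)|$. It vanishes unless the corner of $\Phi$ lies between $q(x)$ and $q(x')$. Consequently
\begin{equation}
\label{R}
 0\le\calR_\rho\le L\rho\,\mathbf 1_{\Sigma_{L\rho}} .
\end{equation}
The cell of $\T_h$ that contains $x$ lies in $x+[-h,h]^n$. Convexity therefore also gives
\begin{equation}
\label{jensen}
 0\le\Pi_h\Phi(q)-\Phi(\Pi_hq)\le\Pi_h\Phi(q)-\Phi(q)-\Phi'(q)(\Pi_hq-q)\le2^n\calR_h .
\end{equation}

\noindent\framebox{2} \emph{The bound $X\lesssim\calN$.} For every $v\in L^2(Q)$,
\begin{equation}
\label{scales}
 \tn{\calM_hv}^2\lesssim\|v\|^2+\int_h^{\rho_0}[\calM_\rho v]_\rho^2\,\frac{\diff\rho}\rho .
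\end{equation}
To check this for a mode $k$, let $\Lambda=\min\{\lambda_k,h^{-2}\}$ and integrate only over $\Lambda^{-1/2}\le\rho\le2\Lambda^{-1/2}$. If this interval is not contained in $[h,\rho_0]$, then $\Lambda\lesssim1$ and the first term suffices. Next, \eqref{triv}, \eqref{monotone}, \eqref{X} and \eqref{R} give
\[
 [\calM_\rho q]_\rho+[\calM_\rho\Phi(q)]_\rho\lesssim\rho^{2s_0}X(\rho)+\rho^{-1}[\mathbf 1_{\Sigma_{L\rho}}]_\rho .
\]
Inserting this in \eqref{scales}, we arrive at
\[
 X(h)^2\lesssim\calN(h)^2+\int_h^{\rho_0}\rho^{4s_0-1}X(\rho)^2\diff\rho .
\]
The weight is integrable at zero and $\calN$ is nonincreasing. Gronwall's inequality yields $X(h)\lesssim\calN(h)$, and the first assertion follows from \eqref{X}.

\noindent\framebox{3} \emph{Stability.} Let $\bB=\tilde\bS\Pi_h$. Averaging a control over the space-time cells preserves \eqref{cc}, leaves its image under $\bB$ unchanged, and does not increase its norm. The discrete optimal control thus minimizes $J(\bB\zsf,\zsf)$ over all admissible $\zsf$. It follows that $\bar U$ is a zero of
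\[
 \mathcal F(v)=v-\bB\Psf\big(\mu^{-1}\bB^*(\usf_d-v)\big).
\]
As $\Psf$ is monotone, $(\mathcal F(v)-\mathcal F(w),v-w)\ge\|v-w\|^2$. Hence $\|\ousf-\bar U\|\le\|\mathcal F(\ousf)\|$.

\noindent\framebox{4} \emph{Consistency.} By Lemma~\ref{le:reduction}, replacing $\tilde\bS$ by $\bS_h$ changes $\mathcal F(\ousf)$ by $O(\calE)$. By Lemma~\ref{le:space}, reflected in time, and \eqref{X},
\[
 \|\mu^{-1}\bS_h^*(\usf_d-\ousf)-q\|\lesssim h^2\|\calM_h(\usf_d-\ousf)\|\lesssim h^2X(h).
\]
Up to these errors, $\mathcal F(\ousf)$ equals
\[
 (\bS-\bS_h\Pi_h)\ozsf+\bS_h\big(\Pi_h\Psf(q)-\Psf(\Pi_hq)\big).
\]
The first term is $O(h^2X(h))$ by Lemma~\ref{le:space}. For the second, the same lemma, \eqref{jensen} and \eqref{monotone} give a multiple of
\[
 \sum_\Phi\tn{\calR_h}\lesssim\sum_\Phi\tn{\calA_h\Phi(q)}+\|\calA_hq\|\lesssim h^2X(h).
\]
Step 2 completes the proof.
\end{proof}

\subsection{The order for almost every target}
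Define $H_*=H$ if $\gamma>1/2$, and $H_*=\gamma+\theta$ otherwise. Let
\[
 \sigma_*=\max\{2s,\gamma/H_*\}.
\]
Then $\sigma_*=\sigma$ outside the range \eqref{gap}. Inside it, $\sigma_*<\sigma=\gamma\le1/2$.

\begin{lemma}[size of $\calN$]
\label{le:N}
For almost every target in $\D_\theta$, we have $\calN(h)\lesssim h^{r-2}$ for all $r\le2$ with $r<3/2+\sigma_*$.
\end{lemma}
\begin{proof}
Consider $\usf_d+W$. By \eqref{monotone} we may replace $L$ by a deterministic upper bound. Let $H'$ be as in Lemma~\ref{le:hit}, and let $\kappa\in[0,1]$ satisfy $\kappa H'<\min\{1,2\gamma\}$. For $\kappa=0$ no $H'$ is needed. The two estimates in \eqref{hit} combine to
\[
 \mathbb P\big[(x,t),(x,t')\in\Sigma_{L\rho}\big]\lesssim\rho^{1+\kappa}|t-t'|^{-\kappa H'} .
\]
The Bessel kernel satisfies $\int\mathcal J(t)|t|^{-\beta}\diff t<\infty$ for $0\le\beta<\min\{1,2\gamma\}$. So \eqref{bessel} gives
\[
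 \mathbb E[\mathbf 1_{\Sigma_{L\rho}}]_\rho^2\lesssim\rho^{1+\kappa}\ell^{2\gamma-\kappa H'}=\rho^{1+\varsigma},\qquad
 \varsigma=\kappa+4s_0\Big(1-\frac{\kappa H'}{2\gamma}\Big).
\]
If $r<(3+\varsigma)/2$, the integral $\int_0^1\rho^{1-2r}[\mathbf 1_{\Sigma_{L\rho}}]_\rho^2\diff\rho$ has finite expectation. If also $r\le2$, its finiteness implies $\calN(h)\lesssim h^{r-2}$. Countably many values of $r$ suffice, so it remains to choose $\kappa$.

The choice $\kappa=0$ covers all $r\le2$ with $r<3/2+2s$. If $H_*<2\gamma$, then $H_*\le1$ and there is an admissible $H'\le1$ with $H'<2\gamma$. Taking $\kappa$ close to $1$ gives $\varsigma>1$, so that $r=2$ is allowed. If $2\gamma\le H_*<\infty$, then $\gamma\le1/2$. Taking $H'$ close to $H_*$ and $\kappa$ close to $2\gamma/H'$ covers all $r<3/2+\gamma/H_*$.
\end{proof}

We can now prove the main result.

\begin{theorem}[order of convergence]
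\label{th:main}
Consider problem \eqref{J}--\eqref{cc} with $s\in(0,1)$ and $\gamma\in(0,1]$, and let $\theta\in(0,\infty]$ satisfy $\gamma+\theta\ne1$. For almost every $\usf_d\in\D_\theta$ the following holds, with constants that depend on $\usf_d$.
\begin{enumerate}
\item[(a)] If the target is active, the lower bound \eqref{barrier} holds for every degree $p$ and all shape regular meshes. Moreover, $\limsup_{h\to0}h^{-2}d_h>0$.
\item[(b)] On the uniform meshes $\T_h$, for every $r\le2$ with $r<3/2+\sigma_*$,
\[
 \|\ousf-\bar U\|\lesssim\tau^\gamma+\Y^{2s}M^{-2}+e^{-\Y}+h^r .
\]
\item[(c)] If the target is active, the following are equivalent:
\begin{enumerate}
\item[(i)] $s>1/4$, or $\gamma>1/2$, or $\theta<\gamma$;
\item[(ii)] $\ousf\in L^2(0,T;\Hb^2(\Omega))$;
\item[(iii)] the estimate in {\rm(b)} holds with $r=2$;
\item[(iv)] $d_h=O(h^2)$.
\end{enumerate}
\end{enumerate}
In particular, outside the range \eqref{gap} and for almost every active target, the supremum of the spatial orders of the scheme is $\min\{2,3/2+\sigma\}$.
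\end{theorem}
\begin{proof}
Part (b) follows from Theorem~\ref{th:det} and Lemma~\ref{le:N}. These also give $\|\calM_h\ousf\|\lesssim h^{r-2}$ for some $r>3/2$. Summing over dyadic $h$, we get $\ousf\in L^2(0,T;\Hb^{3/2}(\Omega))$, so Lemma~\ref{le:sat} applies.

The first claim in (a) is Proposition~\ref{pr:sweep} together with Theorem~\ref{th:barrier}. If $d_h=o(h^2)$, Lemma~\ref{le:sat} gives $\Delta\ousf=0$. Then $\ousf$, $\ozsf$ and $q$ vanish, and the target is not active.

For (c), note that (i) is equivalent to $\sigma>1/2$, and also to $\sigma_*>1/2$. In that case $\calN$ is bounded, and Theorem~\ref{th:det} gives (ii) and (iii). Each of these implies (iv); for (iii), let $\calE\to0$. Finally, (iv) implies $\Delta\ousf\in L^2(Q)$ by Lemma~\ref{le:sat}, and then $\sigma>1/2$ by Theorem~\ref{th:barrier}.
\end{proof}

\begin{corollary}[error estimate for $\gamma=1$]
Let $\gamma=1$, $s\in(0,1)$ and $\theta\in(0,\infty]$. Choose $M=1/h$ and $\Y=2\log M$, so that $N\approx M^{n+1}$. For almost every $\usf_d\in\D_\theta$,
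\[
 \|\ousf-\bar U\|\lesssim\tau+|\log N|^{2s}N^{-\frac2{n+1}} .
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:main}(b) with $r=2$.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{An open set of targets that attain the barrier}
A nonempty open set cannot be exceptional. The next result therefore shows that the exponent in Theorem~\ref{th:main}(a) cannot be lowered in the range \eqref{gap} either, at least for large $\mu$.

\begin{proposition}[a monotone free boundary]
\label{pr:open}
Let $2s\le\gamma\le1/2$ and $\gamma+\theta>1$. There are $A,\mu_0>0$ such that, for $\mu\ge\mu_0$ and every $\usf_d$ in a neighborhood of $\mu A\varphi$ in $\D_\theta$, the target is active and
\[
 h^{3/2+\gamma}\lesssim\|\ousf-\bar U\|\lesssim\calE+h^{3/2+\gamma},
\]
with an additional factor $|\log h|$ in the last term if $\gamma=1/2$.
\end{proposition}
\begin{proof}
We show that $q$ is strictly decreasing in time.

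\noindent\framebox{1} Write $\usf_d=\mu(A\varphi+v)$, where $v$ has norm less than one in $\D_{\min\{\theta,1\}}$. In terms of the Mittag-Leffler function, $E(t)\varphi=t^{\gamma-1}E_{\gamma,\gamma}(-\lambda_*^st^\gamma)\varphi\approx t^{\gamma-1}\varphi$ on $(0,T]$. From $|\varphi_k|\le k_1\cdots k_n\varphi$ we get $|w|\lesssim\|w\|_{\Hb^{2n+2}(\Omega)}\varphi$ for every $w\in\Hb^{2n+2}(\Omega)$. Lemma~\ref{le:time} then gives $|\partial_t\bS^*v|\lesssim(T-t)^{\gamma-1}\varphi$. Set
\[
 w_1(t)=(T-t)^{\gamma-1},\qquad w_2(t)=\int_t^T(t'-t)^{\gamma-1}(t')^{\gamma-1}\diff t' .
\]
For large $A$ there are constants $c_1,c_2$, with $c_1T^\gamma>\gamma\bsf$, such that $2c_1w_1\varphi\le-\partial_tg\le\frac12c_2w_1\varphi$.

\noindent\framebox{2} Let $\mu\ge1$. Let $\mathcal Q$ be the set of continuous functions $q$ that vanish at $t=T$, are absolutely continuous in $t$, and satisfy
\[
 c_1w_1\varphi\le-\partial_tq\le c_2(w_1+\mu^{-1/2}w_2)\varphi .
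\]
This set contains $g$ and is closed under uniform convergence. For $q\in\mathcal Q$ and $z=\Psf(q)$ we have $0\le z\lesssim\varphi$, $z(0)\approx\varphi$ and $|\partial_tz|\le|\partial_tq|$. Differentiating \eqref{kernel} gives
\[
 -\partial_t(g-\bK z)=-\partial_tg+\mu^{-1}\bS^*[E(\cdot)z(0)]+\bK\partial_tz-\mu^{-1}E(T-t)(\bS z)(T).
\]
We estimate these terms using the positivity of $E$, with constants independent of $\mu$. The second term is comparable to $\mu^{-1}w_2\varphi$. Since $w_1$ is increasing and $w_2\lesssim t^{\gamma-1}$, we have $\bS(w_1\varphi)\lesssim w_1\varphi$ and $\bS(w_2\varphi)\lesssim t^{\gamma-1}\varphi$. Hence $\bS^*\bS(w_i\varphi)\lesssim w_i\varphi$ for $i=1,2$, and the last two terms are $O((\mu^{-1}w_1+\mu^{-3/2}w_2)\varphi)$.

For large $\mu$, the map $q\mapsto g-\bK\Psf(q)$ therefore sends $\mathcal Q$ into itself. It is also a contraction in the supremum norm, so the solution of \eqref{opt} lies in $\mathcal Q$.

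\noindent\framebox{3} For $\delta\le\delta_0$ we now have $-\partial_tq\gtrsim1$ on $\Sigma_\delta$. Each section $\{t:(x,t)\in\Sigma_\delta\}$ is thus an interval of length $O(\delta)$. For small $\rho$ it follows that
\[
 [\mathbf 1_{\Sigma_{L\rho}}]_\rho^2\lesssim\int_\R\min\{\rho,|\xi|^{-1}\}^2(1+|\xi|)^{-2\gamma}\diff\xi\lesssim\rho^{1+2\gamma},
\]
with an additional factor $|\log\rho|$ if $\gamma=1/2$. Theorem~\ref{th:det} gives the upper bound.

\noindent\framebox{4} The open set $\{x:q(x,0)>\bsf\}$ is nonempty by the choice of $c_1$, so the target is active. Over this set the free boundary is a graph $t=t_*(x)>0$, and $t_*$ tends to zero at the boundary of the set. If $\nabla q$ vanished along the whole graph, then $|t_*(x')-t_*(x)|\lesssim|q(x',t_*(x))-\bsf|=o(|x'-x|)$, and $t_*$ would be locally constant. Hence there is a patch. On it $F(\hat x,\cdot)$ is injective, because $q$ is strictly decreasing in time. Lemma~\ref{le:criterion} and Theorem~\ref{th:barrier} give the lower bound.
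\end{proof}

The target $\mu A\varphi$ is analytic and does not depend on time. For $2s\le\gamma<1/2$ and large $\mu$, its spatial order is exactly $3/2+\gamma<2$. By Theorem~\ref{th:main}, a perturbation that is arbitrarily small in $\D_\theta$, for any fixed $\theta<\gamma$, raises the order to two.

\subsection{An exceptional target}
The words ``almost every'' cannot be removed from Theorem~\ref{th:main}(b), even for $\gamma=1$.

\begin{proposition}[a standing free boundary]
\label{pr:exceptional}
Let $n=1$, $\gamma=1$ and $s<1/4$, and let $\mu$ be large. There is $f\in C^1([0,T])$ such that the target $\usf_d=f(t)\sin\pi x$ satisfies $d_h\gtrsim h^{3/2+2s}$ for all small $h=1/m$ with $m$ not divisible by three.
\end{proposition}
\begin{proof}
Let $x_0=1/3$. Choose $f_0\in C^\infty([0,T])$ with $f_0=\bsf$ on $[0,T/2]$ and $f_0(T)=0$, and consider the equation
\[
 q=G\varphi-\bK\Psf(q),\qquad G(t)=\frac{f_0(t)+(\bK\Psf(q))(x_0,t)}{\varphi(x_0)} .
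\]
On continuous functions that vanish on $\partial\Omega$, the operator $\bK$ has norm $O(\mu^{-1})$, both for the supremum norm and for the Lipschitz seminorm in $x$. For large $\mu$, the contraction principle therefore gives a continuous solution whose Lipschitz constant in $x$ is bounded independently of $\mu$.

The function $w=\bK\Psf(q)$ satisfies $\partial_t^2w=\calL^{2s}w-\mu^{-1}\Psf(q)$. The right hand side is continuous because $4s<1$. Thus $G\in C^2([0,T])$ and $G(T)=0$, and $q$ solves \eqref{opt} for the target with $f=\mu(\pi^{2s}G-G')$. For $t\le T/2$ we have $q(x_0,t)=\bsf$ and $\partial_xq(x_0,t)=\bsf\varphi'(x_0)/\varphi(x_0)+O(\mu^{-1})\ne0$.

We repeat Steps 1--3 of the proof of Theorem~\ref{th:barrier} with a small patch $F\equiv x_0$ about the point $(x_0,T/4)$. These steps do not use that $\nu$ is nonsingular. The layer $\mathcal G_\rho$ now stands still, so \eqref{kink2} follows from \eqref{kink} with $\ell$ independent of $\rho$. Consequently \eqref{key} holds with $2s$ in place of $\sigma$. The point $x_0$ is at distance $h/3$ from the nearest node. Taking $\rho=h/(6R)$ and $D=(x_0-\rho,x_0+\rho)$, we obtain $\rho^{3/2+2s}\lesssim d_h$.
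\end{proof}

\begin{thebibliography}{99}

\bibitem{AOS} H.~Antil, E.~Ot\'arola, and A.~J. Salgado, \emph{A space-time fractional optimal control problem: analysis and discretization}, SIAM J. Control Optim., 54 (2016), pp.~1295--1328. Section numbers refer to arXiv:1504.00063.

\bibitem{BMNOSS} L.~Banjai, J.~M. Melenk, R.~H. Nochetto, E.~Ot\'arola, A.~J. Salgado, and C.~Schwab, \emph{Tensor FEM for spectral fractional diffusion}, Found. Comput. Math., 19 (2019), pp.~901--962.

\bibitem{Bul} E.~V. Bulinskaya, \emph{On the mean number of crossings of a level by a stationary Gaussian process}, Theory Probab. Appl., 6 (1961), pp.~435--438.

\bibitem{CS} L.~Caffarelli and L.~Silvestre, \emph{An extension problem related to the fractional Laplacian}, Comm. Partial Differential Equations, 32 (2007), pp.~1245--1260.

\bibitem{CG} R.~Catellier and M.~Gubinelli, \emph{Averaging along irregular curves and regularisation of ODEs}, Stochastic Process. Appl., 126 (2016), pp.~2323--2366.

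\bibitem{DKRS} S.~Dohr, C.~Kahle, S.~Rogovs, and P.~Swierczynski, \emph{A FEM for an optimal control problem subject to the fractional Laplace equation}, arXiv:1809.10177.

\bibitem{ER} V.~J. Ervin and J.~P. Roop, \emph{Variational formulation for the stationary fractional advection dispersion equation}, Numer. Methods Partial Differential Equations, 22 (2006), pp.~558--576.

\bibitem{GG} L.~Galeati and M.~Gubinelli, \emph{Prevalence of $\rho$-irregularity and related properties}, arXiv:2004.00872.

\bibitem{GH} D.~Geman and J.~Horowitz, \emph{Occupation densities}, Ann. Probab., 8 (1980), pp.~1--67.

\bibitem{GO} C.~Glusa and E.~Ot\'arola, \emph{Error estimates for the optimal control of a parabolic fractional PDE}, SIAM J. Numer. Anal., 59 (2021); arXiv:1905.10002.

\bibitem{Haase} M.~Haase, \emph{The Functional Calculus for Sectorial Operators}, Birkh\"auser, Basel, 2006.

\bibitem{HSY} B.~R. Hunt, T.~Sauer, and J.~A. Yorke, \emph{Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces}, Bull. Amer. Math. Soc., 27 (1992), pp.~217--238.

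\bibitem{JLZ} B.~Jin, B.~Li, and Z.~Zhou, \emph{Pointwise-in-time error estimates for an optimal control problem with subdiffusion constraint}, IMA J. Numer. Anal., 40 (2020); arXiv:1707.08808.

\bibitem{Kau} R.~Kaufman, \emph{On Hausdorff dimension of projections}, Mathematika, 15 (1968), pp.~153--155.

\bibitem{MR} C.~Meyer and A.~R\"osch, \emph{Superconvergence properties of optimal control problems}, SIAM J. Control Optim., 43 (2004), pp.~970--985.

\bibitem{NOS} R.~H. Nochetto, E.~Ot\'arola, and A.~J. Salgado, \emph{A PDE approach to fractional diffusion in general domains: a priori error analysis}, Found. Comput. Math., 15 (2015), pp.~733--791.

\bibitem{Ot} E.~Ot\'arola, \emph{A piecewise linear FEM for an optimal control problem of fractional operators: error analysis on curved domains}, arXiv:1508.02807.

\bibitem{Sav} G.~Savar\'e, \emph{On the regularity of the positive part of functions}, Nonlinear Anal., 27 (1996), pp.~1055--1074.

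\bibitem{ZG} Z.~Zhou and W.~Gong, \emph{Finite element approximation of optimal control problems governed by time fractional diffusion equation}, Comput. Math. Appl., 71 (2016), pp.~301--318.

\end{thebibliography}

\end{document}
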